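\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\reset}{\mathsf{reset}}
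\newcommand{\load}{\mathsf{load}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\test}{\mathsf{test}}

\begin{document}

\title[Prescribed sets of length-minimizers]
{Prescribed sets of length-minimizers in polynomial control systems, and obstructions to their approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of the sub-Riemannian length-minimizers of a system $\dot x=F(x)u$ between two given points, and its approximation through an end-point cost of large weight. For every $m\geq1$ we construct a polynomial bracket-generating system in which each non-empty compact subset of $\R^m$ is homeomorphic to the set of the length-minimizers from the origin to a suitable target. Given any rate of convergence, this system has a target with a unique length-minimizer at which the minimizers of the penalized energy fail to achieve that rate. The same holds for the gradient flow stopped at prescribed times. Finally, we construct a Carnot group in which two points are joined by an infinite-dimensional family of length-minimizers. This group contains a computable target for which no algorithm approximates the set of the length-minimizers, even by a single control, to arbitrary prescribed accuracy.

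\subsection*{Keywords} Sub-Riemannian length-minimizers, end-point cost, gradient flow, Carnot groups, computability.
\end{abstract}

\maketitle

\section{Introduction}

Let $F:\R^n\to\R^{n\times k}$ be real-analytic, and let $\U:=L^2([0,1],\R^k)$. For $u\in\U$ we write $x_u$ for the solution of
\begin{equation}\label{eq:sys}
\dot x_u(s)=F(x_u(s))u(s),\qquad x_u(0)=0,
\end{equation}
which we assume to exist on $[0,1]$. When the columns of $F$ are linearly independent and bracket-generating, declaring them orthonormal defines a sub-Riemannian structure (see \cite{ABB}). The constant-speed length-minimizers from the origin to a target $y$ then correspond to the set
\[
\M(y):=\operatorname{argmin}\{\|u\|_{L^2}:\ u\in\U,\ x_u(1)=y\},
\]
which we equip with the strong topology of $\U$.

In \cite{S} Scagliotti replaced the constraint $x_u(1)=y$ with an end-point cost. The basic instance is the functional
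\begin{equation}\label{eq:pen}
\F^\beta_y(u):=\frac12\|u\|_{L^2}^2+\beta\,|x_u(1)-y|^2,\qquad\beta>0,
\end{equation}
together with its gradient flow
\begin{equation}\label{eq:flow}
\partial_tU_t=-\nabla\F^\beta_y(U_t),\qquad U_0=u_0.
\end{equation}
For $F$ real-analytic and Lipschitz-continuous, he proved that $\F^\beta_y$ satisfies a \L ojasiewicz--Simon inequality and that the flow converges whenever $u_0\in H^1$. He also proved, by $\Gamma$-convergence, that the minimizers of $\F^\beta_y$ approach $\M(y)$ strongly as $\beta\to\infty$. He proposed these facts as the basis of methods for approximating length-minimizers.

This raises two questions. Does $\M(y)$ inherit any of the finite-dimensional analytic structure of the penalized problems? Can the approximation be carried out with a guaranteed error? It is known that $\M(y)$ is compact, and that, if none of its elements is abnormal, it is parametrized by a compact analytic set of initial covectors (see \cite{A98}). In the presence of abnormal minimizers the distance may fail to be subanalytic \cite{ABCK}. In this paper we show that, in general, both questions have a negative answer, already for polynomial systems.

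The first main result is Theorem~\ref{thm:univ}. For every $m\geq1$ there is a single polynomial bracket-generating system such that \emph{every non-empty compact subset of $\R^m$ is homeomorphic to $\M(y)$ for some target $y$}. All these targets lie on one straight line. Hence, among non-empty finite-dimensional metric spaces, compactness is the only restriction on the set of the length-minimizers of a real-analytic structure.

The second result concerns the same system (Theorem~\ref{thm:slow} and Corollary~\ref{cor:slow}). Given any sequences $\beta_i\to\infty$ and $\omega_i\to0$, there is a target with a \emph{unique} length-minimizer $\hat u$ such that, for infinitely many $i$, some minimizer of $\F^{\beta_i}_y$ is at distance at least $\omega_i$ from $\hat u$. The analogous statement holds for the flow \eqref{eq:flow}, with any prescribed weights, initial data and stopping times. Thus the convergence of minimizers established in \cite{S} admits no general rate.

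The third result deals with Carnot groups (Theorem~\ref{thm:carnot}). There we prescribe a linear image of the set of the minimizers, rather than its homeomorphism type, and we do so effectively. As a consequence, \emph{there are a Carnot group with rational structure constants and a computable point $g$ in it such that no algorithm, given $i$, produces a control within $2^{-i}$ of $\M(g)$} (Corollary~\ref{cor:noncomp}). In particular, no length-minimizer reaching $g$ is computable. In the same group, the set of the minimizers between two suitable points contains a Hilbert cube.

These phenomena do not come from a lack of regularity, since all the minimizing controls involved are of class $C^{10}$. On the other hand, our systems have large dimension, rank and step, and the targets are special. We make no claim about generic targets.

The construction uses several ideas from the literature. A coordinate that integrates the square of a constraint appears in the example of Liu and Sussmann \cite{LS}. It was used in \cite{CJM} and \cite{RSS} to produce non-smooth and branching minimizers in polynomial structures. The closest works are those of Cavallucci, Le Donne and Nicolussi Golo \cite{CLN1,CLN2}. They take a singular differential equation as the constraint, and they prove minimality by combining a calibration with repeated integrations by parts along a chain of primitives. In \cite{CLN2} they also describe families of minimizers with finitely many singular times, branching at the last one. We use both of these devices. Infinitely many successive choices along a singular curve occur in the smooth counterexamples to the Sard conjecture \cite{LRT,WZ}, where minimality is not required. Here we determine \emph{all} the minimizers between two points in a polynomial system that allows infinitely many choices, and we use the target to impose an arbitrary sequence of conditions on these choices.

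The sections are arranged as follows.\\
In Section~\ref{sec:prel} we collect some facts on the penalized problems and on computability.\\
In Section~\ref{sec:transfer} we give a criterion that identifies the solutions of a polynomial differential equation with the length-minimizers of a control system.\\
In Section~\ref{sec:family} we apply it to obtain a set of minimizers that is an infinite product of spheres, and we show how to select subsets of this product.\\
In Section~\ref{sec:univ} we select the zero set of an arbitrary smooth function on a torus, which proves the first result.\\
In Section~\ref{sec:slow} we derive the consequences for the penalized problems.\\
In Section~\ref{sec:carnot} we treat Carnot groups.

\subsection{General notations}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $x_\pm:=\max\{\pm x,0\}$ for $x\in\R$. We identify $\C$ with $\R^2$, and $\TT\subset\C$ is the unit circle. Spaces of sequences carry the product topology. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\leq f\leq Cg$. As in \cite{S}, the time of the control system is $s$ and the time of the gradient flow is $t$.

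\section{Framework and preliminary results}\label{sec:prel}

The length of a control is $\ell(u):=\int_0^1|u(s)|\,ds$. A control belongs to $\M(y)$ if and only if $|u|$ is a.e.\ constant and $u$ minimizes $\ell$ among the controls that reach $y$ (see \cite[Lemma~3.64]{ABB}).

\subsection{The penalized problems}
We call the system \eqref{eq:sys} \emph{triangular} if the state splits as $x=(p,z)$ and each column of $F$ has the form $(A(p),Q(p))$, with $A$ affine and $Q$ polynomial. All the systems on $\R^n$ constructed below are triangular. We first check that they fall within the setting of \cite{S}.

\begin{lemma}\label{lem:lip}
The vector fields of a triangular system become globally Lipschitz-continuous after a real-analytic change of coordinates of $\R^n$.
\end{lemma}
\begin{proof}
Let $h(p):=1+|p|^2$, and let $2M$ exceed the degrees of the polynomials $Q$. We replace each component $z_i$ with $\tilde z_i:=\operatorname{arsinh}(z_ih^{-M})$. The $\tilde z_i$-component of the field $(A,Q)$ is
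\[
\frac{Q_i\,h^{-M}}{\cosh\tilde z_i}-M\,\frac{\langle\nabla h,A\rangle}{h}\,\tanh\tilde z_i ,
\]
and this function has bounded gradient.
\end{proof}

A change of coordinates in the state space does not alter the functionals on $\U$, so the results of \cite{S} apply to \eqref{eq:pen}. In particular, the flow \eqref{eq:flow} exists for all $t\geq0$ \cite[Theorem~3.5]{S}. Moreover, if $\M(y)=\{\hat u\}$, then any minimizers of $\F^\beta_y$ converge strongly to $\hat u$ as $\beta\to\infty$ \cite[Theorem~7.4]{S}. We shall need the following information on the dependence on the target.

\begin{proposition}\label{prop:tame}
Consider a triangular system, a weight $\beta>0$ and a line $\Lambda\subset\R^n$.
\begin{enumerate}
\item[(i)] For fixed $u_0\in\U$ and $t\geq0$, the solution $U_t$ of \eqref{eq:flow} depends continuously on $y$.
\item[(ii)] There is a map $\Lambda\to\U$, with at most countably many discontinuities, that assigns to each $y\in\Lambda$ a global minimizer of $\F^\beta_y$.
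\end{enumerate}
\end{proposition}
\begin{proof}
The end-point map and its differential are Lipschitz-continuous on bounded sets \cite[Section~2]{S}, hence so is $(u,y)\mapsto\nabla\F^\beta_y(u)$. Since $\frac12\|U_t\|_{L^2}^2\leq\F^\beta_y(u_0)$, assertion (i) follows from Gr\"onwall's inequality.

For (ii), let $y$ vary in a compact segment $Y\subset\Lambda$. Comparison with $u=0$ restricts the minimization to a fixed ball of $\U$, and a minimizer exists by \cite[Proposition~7.2]{S}. For a covector $\lambda_0$, let $(x,\lambda)$ be the solution, issued from $(0,\lambda_0)$, of the Hamiltonian system associated with $\frac12|\lambda F(x)|^2$, and let $u^{\lambda_0}:=(\lambda F(x))^T$. This solution exists on $[0,1]$, because $|u^{\lambda_0}|$ is constant and the equation for $\lambda$ is linear once the control is given.

Every critical point of $\F^\beta_y$ has the form $u^{\lambda_0}$, with final covector $-2\beta(x(1)-y)^T$ \cite[Section~6]{S}. By Gr\"onwall's inequality, the minimizers therefore satisfy $|\lambda_0|\leq R$ for some $R$ independent of $y\in Y$. The function $(y,\lambda_0)\mapsto\F^\beta_y(u^{\lambda_0})$ is real-analytic. Hence the set of the pairs $(y,\lambda_0)$ such that $y\in Y$ and $\lambda_0$ minimizes this function on $\{|\lambda_0|\leq R\}$ is definable in the o-minimal structure $\R_{\mathrm{an}}$. Such a set admits a definable selection $y\mapsto\lambda_0(y)$, and a definable function of one variable has finitely many discontinuities (see \cite[Section~4]{DM}). We conclude by dividing $\Lambda$ into countably many segments.
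\end{proof}

\subsection{Computability}
We refer to \cite{W} for the following notions. A point of $\R^m$ is \emph{computable} if some algorithm, given $i\in\NN$, returns a rational point within $2^{-i}$ of it. A compact set $K\subset\R^m$ is \emph{effectively closed} if some algorithm lists a sequence of open balls, with rational centers and radii, whose union is $\R^m\setminus K$. We use two standard facts: integrals of computable continuous functions are computable, and so is the zero of such a function in a closed rational ball, provided that it is unique. The next lemma is a version of a classical construction of Specker \cite{Sp}.

\begin{lemma}\label{lem:specker}
There is a non-empty effectively closed set $K_*\subset[0,1]$ such that no algorithm returns, for every input $i$, a rational number within $2^{-i}$ of $K_*$.
\end{lemma}
\begin{proof}
We number the algorithms by $e=0,1,\ldots$ and run them in parallel, the $e$-th one on the input $e+4$. Whenever the $e$-th algorithm returns a rational number $q$, we remove from $[0,1]$ the open interval with center $q$ and radius $2^{-e-3}$. The total length removed is at most $1/2$, so the remaining set $K_*$ is non-empty. It is effectively closed, and the $e$-th algorithm fails on the input $e+4$.
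\end{proof}

\section{From differential equations to length-minimizers}\label{sec:transfer}

In this section we show that a family of solutions of a polynomial differential equation is the full set of the length-minimizers between two points, provided that the solutions have the same speed and are H\"older-stable.

Let $d\geq1$ and $N\geq3$, and let $P:\R\times\R^d\times\R^d\to[0,\infty)$ be a polynomial. For $v\in C^1([0,1],\R^d)$ we set
\[
\mathcal P(v):=\int_0^1P(\sigma,v(\sigma),v'(\sigma))\,d\sigma .
\]
Let $S$ be a non-empty compact subset of $C^{2N}([0,1],\R^d)$, and let $\bar w_0,\ldots,\bar w_{N-1}\in\R^d$. We make the following assumptions.
\begin{enumerate}
\item[(H1)] Every $w\in S$ satisfies $\mathcal P(w)=0$, and $w^{(l)}(0)=0$, $w^{(l)}(1)=\bar w_l$ for $0\leq l<N$.
\item[(H2)] The function $\phi:=|w^{(N)}|$ is the same for every $w\in S$.
\item[(H3)] For every $R>0$ there is $C_R>0$ such that, whenever $\|v\|_{C^1}\leq R$,
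\[
\dist_{C^0}(v,S)^{N-2}\leq C_R\big(\mathcal P(v)+|v(1)-\bar w_0|\big).
\]
\end{enumerate}
Given $\e\in(0,1]$, we consider the system with state $(\tau,w_0,\ldots,w_{N-1},z)\in\R\times(\R^d)^N\times\R$ and control $u=(u^0,\tilde u)\in\R\times\R^d$ defined by
\begin{gather}
\dot\tau=u^0,\qquad \dot w_l=w_{l+1}u^0\quad(0\leq l\leq N-2),\qquad \dot w_{N-1}=\e^{-1}\tilde u,\label{eq:jets}\\
\dot z=P(\tau,w_0,w_1)\,u^0.\label{eq:z}
\end{gather}
The target is $\bar y:=(1,\bar w_0,\ldots,\bar w_{N-1},0)$. Let $L:=\int_0^1\sqrt{1+\e^2\phi^2}\,d\sigma$, and let $T$ be the increasing diffeomorphism of $[0,1]$ such that $\dot T\sqrt{1+\e^2\phi(T)^2}=L$. For $w\in S$ we define
\[
u_w:=\dot T\,\big(1,\e\,w^{(N)}(T)\big).
\]
By (H1), the trajectory of $u_w$ is $(T,w(T),\ldots,w^{(N-1)}(T),0)$, and it ends at $\bar y$. By (H2), we have $|u_w|\equiv L$.

\begin{theorem}\label{thm:transfer}
Assume {\rm(H1)--(H3)}. If $\e$ is small enough, then the system \eqref{eq:jets}--\eqref{eq:z} satisfies $\M(\bar y)=\{u_w:w\in S\}$, and $w\mapsto u_w$ is a homeomorphism of $S$ onto $\M(\bar y)$.
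\end{theorem}
\begin{proof}
Let $u$ be a control that reaches $\bar y$ with $\ell(u)\leq L$. The constants below depend neither on $u$ nor on $\e$. We measure the backward motion of $\tau$ by
\[
\varrho:=\int_0^1(u^0)_-\,ds .
\]

\emph{Step 1: a priori bounds.} Since $\int_0^1|u^0|\,ds=1+2\varrho$, Minkowski's inequality gives
\[
(1+2\varrho)^2+\e^2\|\dot w_{N-1}\|_{L^1}^2\leq\ell(u)^2\leq1+\e^2\|\phi\|_{C^0}^2 .
\]
Hence $\|\dot w_{N-1}\|_{L^1}\leq C$, and $\varrho\leq1$ if $\e$ is small. Moreover,
\begin{equation}\label{eq:back}
\tau(s')\leq\tau(s)+\varrho\qquad\text{whenever }s'\leq s .
\end{equation}
In particular, $\tau$ takes values in $[-1,2]$.

\emph{Step 2: comparison with a graph.} Integrating \eqref{eq:jets} we obtain
\[
w_l(s)=\int_0^s\frac{(\tau(s)-\tau(s'))^{N-1-l}}{(N-1-l)!}\,\dot w_{N-1}(s')\,ds' .
\]
For $\sigma\in[-1,2]$ we define
\[
v(\sigma):=\int_0^1\frac{(\sigma-\tau(s'))_+^{N-1}}{(N-1)!}\,\dot w_{N-1}(s')\,ds' .
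\]
By Step 1, $\|v\|_{C^1([-1,2])}\leq C$. For $l\in\{0,1\}$, the integrands that give $w_l(s)$ and $v^{(l)}(\tau(s))$ differ only where $s-s'$ and $\tau(s)-\tau(s')$ have opposite signs. There $|\tau(s)-\tau(s')|\leq\varrho$, by \eqref{eq:back}. Therefore
\begin{equation}\label{eq:graph}
|w_l(s)-v^{(l)}(\tau(s))|\leq C\varrho^{N-1-l},\qquad l=0,1,\quad s\in[0,1].
\end{equation}
For every continuous $f$ we have $\int_0^1f(\tau)\dot\tau\,ds=\int_0^1f\,d\sigma$, and moreover $\int_0^1|\dot\tau|\,ds\leq3$. Since $z(1)=0$, it follows that
\[
\mathcal P(v)=\int_0^1\big[P(\tau,v(\tau),v'(\tau))-P(\tau,w_0,w_1)\big]\dot\tau\,ds\leq C\varrho^{N-2}.
\]
In addition, \eqref{eq:graph} gives $|v(1)-\bar w_0|\leq C\varrho^{N-1}$. By (H3) and the compactness of $S$, there is $w\in S$ such that
\begin{equation}\label{eq:close}
\|v-w\|_{C^0([0,1])}\leq C\varrho .
\end{equation}

\emph{Step 3: calibration.} We extend $w$ to $[-1,2]$ by its Taylor polynomials of order $2N$ at $0$ and $1$, and we set
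\[
\psi_0:=\big(1+\e^2|w^{(N)}|^2\big)^{-1/2},\qquad\psi:=\psi_0\,w^{(N)},\qquad\mathbf n:=(\psi_0,\e\psi).
\]
Then $|\mathbf n|\equiv1$ and $\|\psi\|_{C^N([-1,2])}\leq C$, while $\psi_0\geq1/2$ if $\e$ is small. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|u|\geq\psi_0(\tau)|u^0|+\e\langle\psi(\tau),\tilde u\rangle\geq\langle\mathbf n(\tau),u\rangle+(u^0)_- .
\end{equation}
We have $\langle\mathbf n(\tau),u\rangle=\psi_0(\tau)\dot\tau+\e^2\langle\psi(\tau),\dot w_{N-1}\rangle$, and \eqref{eq:jets} yields
\[
\frac{d}{ds}\sum_{i=0}^{N-1}(-1)^i\langle\psi^{(i)}(\tau),w_{N-1-i}\rangle=\langle\psi(\tau),\dot w_{N-1}\rangle-(-1)^N\langle\psi^{(N)}(\tau),w_0\rangle\dot\tau .
\]
Hence
\[
\int_0^1\langle\mathbf n(\tau),u\rangle\,ds=c_w+(-1)^N\e^2\int_0^1\langle\psi^{(N)}(\tau),w_0\rangle\dot\tau\,ds,
\]
where $c_w$ depends only on $w$, on $\e$ and on the end-points. The same identity holds for $u_w$. In that case the left-hand side equals $L$, and the last integral equals $\int_0^1\langle\psi^{(N)},w\rangle\,d\sigma$. Subtracting the two identities and using \eqref{eq:graph} and \eqref{eq:close}, we obtain
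\[
\int_0^1\langle\mathbf n(\tau),u\rangle\,ds\geq L-C\e^2\varrho .
\]
Together with \eqref{eq:cs}, this gives $L\geq\ell(u)\geq L+(1-C\e^2)\varrho$.

If $C\e^2<1$, we conclude that $\varrho=0$, that $\ell(u)=L$ and that $u=|u|\,\mathbf n(\tau)$ a.e. Thus the minimal length is $L$, and all the controls associated with the elements of $S$ belong to $\M(\bar y)$. Conversely, if $u\in\M(\bar y)$, then $|u|=L$ a.e. Hence $\dot\tau=L\psi_0(\tau)$, so that $\tau=T$ and $u=u_w$. Finally, $w\mapsto u_w$ is continuous and injective on the compact set $S$.
\end{proof}

\section{An infinite-dimensional family of length-minimizers}\label{sec:family}

In this section we construct a set $S$ that satisfies (H1)--(H3) with $N=10$. Its elements consist of infinitely many pulses of fixed shape, each of which points in an arbitrary direction.

\subsection{The family}
For $\tau\in(0,1]$ let $\vartheta:=1/\tau-1$, and let
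\[
\zeta_*(\tau):=\tau^{41}e^{\ii\vartheta},\qquad\chi_*(\tau):=e^{-\vartheta}.
\]
Since $\zeta_*^{(l)}=O(\tau^{41-2l})$, both functions extend to $C^{20}$ functions on $[0,1]$ whose derivatives of order $0,\ldots,20$ vanish at $0$. We introduce the non-negative polynomials
\[
B_0(\zeta):=(\operatorname{Re}\zeta)^{22},\qquad B_1(\zeta):=(\operatorname{Im}\zeta)^{22},\qquad B_2:=B_0B_1,
\]
and we set $b_i:=B_i\circ\zeta_*$. The derivatives of $b_i$ up to order $20$ vanish at every zero of $b_i$. For $j\geq0$ we define
\[
\tau_j:=(1+j\pi/2)^{-1},\qquad I_j:=[\tau_{j+1},\tau_j],\qquad J_0:=I_0,\qquad J_{j+1}:=I_j\cup I_{j+1}.
\]
A \emph{lobe} of $b_i$ is the closure of a connected component of $\{b_i>0\}$. The lobes of $b_0$ are the $J_j$ with $j$ even, those of $b_1$ are the $J_j$ with $j$ odd, and those of $b_2$ are the $I_j$.

Let $q,q'\geq2$, let $\Sigma\subset\R^q$ and $\Sigma'\subset\R^{q'}$ be the unit spheres, and let $\bar\xi$ be the last vector of the standard basis of $\R^q$. Let $\xi=(\xi_j)_{j\geq0}$ be a sequence in $\Sigma$ with $\xi_0=\bar\xi$, and let $\theta=(\theta_j)_{j\geq0}$ be a sequence in $\Sigma'$. We define
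\[
w^{\xi,\theta}:=(\zeta_*,\chi_*,r_0,r_1,r_2):[0,1]\to\C\times\R\times\R^q\times\R^q\times\R^{q'}=:\R^d
\]
by setting $r_i(0):=0$ and
\[
r_i:=b_i\,\xi_j\ \text{ on }J_j\quad(i\in\{0,1\},\ j\equiv i\bmod2),\qquad r_2:=b_2\,\theta_j\ \text{ on }I_j .
\]
Let $S$ be the set of these functions. They are of class $C^{20}$. The map $(\xi,\theta)\mapsto w^{\xi,\theta}$ is injective, and it is continuous into $C^{20}$ because $\|b_i\|_{C^{20}([0,\tau_j])}\to0$ as $j\to\infty$. Hence $S$ is compact and homeomorphic to $\Sigma^\NN\times(\Sigma')^\NN$. Finally, we set
\begin{equation}\label{eq:P}
\begin{split}
P:={}&|\tau^2\zeta'-(41\tau-\ii)\zeta|^2+(\tau^2\chi'-\chi)^2\\
&+\sum_{i=0}^2\Big[\big(|r_i|^2-B_i(\zeta)^2\big)^2+\big||r_i|^2r_i'-\langle r_i,r_i'\rangle r_i\big|^2\Big].
\end{split}
\end{equation}

\begin{proposition}\label{prop:family}
The set $S$ and the polynomial $P$ satisfy {\rm(H1)--(H3)} with $N=10$. Moreover, the vector fields of \eqref{eq:jets}--\eqref{eq:z} are linearly independent and bracket-generating at every point.
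\end{proposition}
\begin{proof}
Each square in \eqref{eq:P} vanishes along the elements of $S$. At $\tau=1$ the derivatives of $r_1$ and $r_2$ up to order $20$ vanish, while $r_0^{(l)}(1)=b_0^{(l)}(1)\bar\xi$. This gives (H1), with vectors $\bar w_l$ that have integer entries. Since $|r_i^{(10)}|=|b_i^{(10)}|$, (H2) holds as well.

To prove (H3), let $v=(\zeta,\chi,r_0,r_1,r_2)$ and $\delta>0$ satisfy $\|v\|_{C^1}\leq R$ and $\mathcal P(v)+|v(1)-\bar w_0|\leq\delta^2$. We have to show that $\dist_{C^0}(v,S)\leq C\delta^{1/4}$, with $C$ depending on $R$. We may assume that $\delta$ is smaller than a constant depending on $R$.

The function $E:=\tau^2\zeta'-(41\tau-\ii)\zeta$ satisfies $\|E\|_{L^1}\leq\delta$ and $(\zeta/\zeta_*)'=E/(\tau^2\zeta_*)$. We integrate over $[\tau,1]$. Since $|\zeta_*|$ is increasing and $\zeta_*(1)=1$, we find
\[
|\zeta(\tau)-\zeta_*(\tau)|\leq\delta^2+\delta\tau^{-2}.
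\]
We use this estimate for $\tau\geq\delta^{1/3}$, and the Lipschitz-continuity of $\zeta-\zeta_*$ for smaller $\tau$. This gives $\|\zeta-\zeta_*\|_{C^0}\leq C\delta^{1/3}$. The same argument gives $\|\chi-\chi_*\|_{C^0}\leq C\delta^{1/3}$.

The function $|r_i|^2-B_i(\zeta)^2$ is $C$-Lipschitz, and its $L^2$-norm is at most $\delta$. Averaging over intervals of length $\delta^{2/3}$, we see that it is bounded by $C\delta^{2/3}$. As $B_i\geq0$, it follows that $\big||r_i|-B_i(\zeta)\big|\leq C\delta^{1/3}$, and therefore
\begin{equation}\label{eq:modulus}
\big\||r_i|-b_i\big\|_{C^0}\leq C\delta^{1/3}.
\end{equation}
Let $J$ be a lobe of $b_i$, and let $J'$ be the convex hull of $J\cap\{b_i\geq\delta^{1/4}\}$. On $J$ the function $b_i$ is the product of two factors. One is a power of $\tau$, whose maximum and minimum have a ratio bounded independently of $J$. The other is monotone, or first increasing and then decreasing. Hence $b_i\geq\delta^{1/4}/C$ on $J'$, and by \eqref{eq:modulus} a bound of the same form holds for $|r_i|$. Since
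\[
\Big(\frac{r_i}{|r_i|}\Big)'=\frac{|r_i|^2r_i'-\langle r_i,r_i'\rangle r_i}{|r_i|^3},
\]
the oscillation of $r_i/|r_i|$ on $J'$ is at most $C\delta\cdot\delta^{-3/4}$. Let $\eta_J$ be the value of $r_i/|r_i|$ at the right end of $J'$, or any unit vector if $J'$ is empty. By \eqref{eq:modulus}, we have $|r_i-b_i\eta_J|\leq C\delta^{1/4}$ on $J'$. The same holds on $J\setminus J'$, where both terms are $O(\delta^{1/4})$. For the lobe $J_0$ of $b_0$, the right end of $J'$ is $1$ and $|r_0(1)-\bar\xi|\leq\delta^2$, so we can replace $\eta_J$ with $\bar\xi$. The vectors $\eta_J$ then define an element of $S$ within $C\delta^{1/4}$ of $v$.

The linear independence of the fields is clear. Let $F^0$ be the field associated with $u^0$. For each component $h$ and for $1\leq l\leq9$ we have
\[
[\partial_{w_l^h},F^0]=\partial_{w_{l-1}^h}+(\partial_{w_l^h}P)\,\partial_z .
\]
Thus the Lie algebra generated by the fields contains $\partial_{w_l^h}$ for $l\geq1$, as well as $Z^h:=\partial_{w_0^h}+(\partial_{w_1^h}P)\partial_z$. If $h$ is the component of $\chi$, then $[\partial_{w_1^h},Z^h]=2\tau^4\partial_z$, and four further brackets with $F^0$ give $48\,\partial_z$. Together with $F^0$, these fields span every tangent space.
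\end{proof}

From now on, once $q$ and $q'$ are chosen, we fix $\e$ so that Theorem~\ref{thm:transfer} applies and $1/\e$ is an integer. Then $\M(\bar y)$ is an infinite product of spheres, and its elements are of class $C^{10}$.

\begin{remark}\label{rmk:read}
Each $\xi_j$ is a linear function of the control. Indeed, let $i\in\{0,1\}$ be the parity of $j$. Since $b_i^{(9)}$ does not vanish identically on $J_j$, there is a rational $\bar s\in(0,1)$ such that $T(\bar s)\in J_j$ and $c:=\e\,b_i^{(9)}(T(\bar s))\neq0$. For $w=w^{\xi,\theta}$, the $r_i$-component of $\int_0^{\bar s}\tilde u_w\,ds=\e\,w^{(9)}(T(\bar s))$ equals $c\,\xi_j$. The numbers $L$, $T(\bar s)$ and $c$ are computable.
\end{remark}

\subsection{Programs}
On the interval $I_j$ the function $w^{\xi,\theta}$ depends only on $\theta_j$, $\xi_j$ and $\xi_{j+1}$. We shall use $\theta_j$ to specify a relation between $\xi_j$ and $\xi_{j+1}$.

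\begin{defn}
A \emph{set of instructions} is a finite set $\A$, together with a real algebraic set $\Rel_A\subset\Sigma\times\Sigma$ for each $A\in\A$. A \emph{program} is a sequence $\alpha=(\alpha_j)_{j\geq0}$ in $\A$. A \emph{run} of $\alpha$ is a sequence $\xi$ in $\Sigma$ such that $\xi_0=\bar\xi$ and $(\xi_j,\xi_{j+1})\in\Rel_{\alpha_j}$ for every $j\geq0$.
\end{defn}

Given $\A$, we take $q':=2|\A|$ and label the standard basis of $\R^{q'}$ as $\mathbf e_{A,i}$, with $A\in\A$ and $i\in\{0,1\}$. We encode a program $\alpha$ by the sequence $\theta(\alpha)_j:=\mathbf e_{\alpha_j,\,j\bmod2}$.

\begin{proposition}\label{prop:programs}
Let $\A$ be a set of instructions.
\begin{enumerate}
\item[(i)] Given polynomials $Q_A:\R^q\times\R^q\to\C$, $A\in\A$, there are a polynomial $G:\R^d\to\C$, an exponent $\gamma>1$ and weights $c_j\asymp(j+1)^{-\gamma}$ such that, for all $\xi$ and $\alpha$,
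\[
\int_0^1G\big(w^{\xi,\theta(\alpha)}\big)\,d\tau=\sum_{j\geq0}c_j\,Q_{\alpha_j}(\xi_j,\xi_{j+1}).
\]
\item[(ii)] There are polynomials $G_1,G_2:\R^d\to\R$ and a continuous injective map $\kappa:\A^\NN\to\R$ such that the equations
\[
\int_0^1G_1(w^{\xi,\theta})\,d\tau=0,\qquad\int_0^1G_2(w^{\xi,\theta})\,d\tau=\kappa(\alpha)
\]
hold if and only if $\theta=\theta(\alpha)$ and $\xi$ is a run of $\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q$ be a polynomial on $\R^{q'}\times\R^q\times\R^q$ of degree at most $D$, where $D\geq1$. Since $B_2=B_0B_1$, the expression
\[
\widehat Q:=B_2^D\;Q(r_2/B_2,\ r_0/B_0,\ r_1/B_1)
\]
is a polynomial on $\R^d$. On $I_j$ we have $\widehat Q(w^{\xi,\theta})=b_2^D\,Q(\theta_j,\xi_j,\xi_{j+1})$ if $j$ is even. If $j$ is odd, the same holds with $\xi_j$ and $\xi_{j+1}$ interchanged. Moreover, with $\gamma:=2\cdot41\cdot22\,D+2$,
\[
c_j:=\int_{I_j}b_2^D\,d\tau=\int_{j\pi/2}^{(j+1)\pi/2}(1+\vartheta)^{-\gamma}(\sin\vartheta\cos\vartheta)^{22D}\,d\vartheta\asymp(j+1)^{-\gamma}.
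\]
Thus (i) holds with $G:=\widehat Q$, where
\begin{equation}\label{eq:Q}
Q(\eta,\xi,\xi'):=\sum_{A\in\A}\big[\eta_{A,0}^2\,Q_A(\xi,\xi')+\eta_{A,1}^2\,Q_A(\xi',\xi)\big].
\end{equation}

For (ii), we choose non-negative polynomials $Q_A$ whose zero sets in $\Sigma\times\Sigma$ are the $\Rel_A$, and we number the coordinates of $\R^{q'}$ by $h=1,\ldots,q'$. We add $\sum_h\eta_h^2(\eta_h-1)^2$ to the right-hand side of \eqref{eq:Q}, and we set $G_1:=\widehat Q$. If the integral of $G_1$ vanishes, then each unit vector $\theta_j$ is a basis vector $\mathbf e_{h_j}$. When $\theta=\theta(\alpha)$, this integral vanishes if and only if $\xi$ is a run of $\alpha$.

Now let $G_2:=\chi^M\sum_hh\,r_2^h$, where $r_2^h$ are the components of $r_2$ and $M$ is a positive integer. If $\theta_j=\mathbf e_{h_j}$ for all $j$, then
\[
\int_0^1G_2(w^{\xi,\theta})\,d\tau=\sum_{j\geq0}d_jh_j,\qquad d_j:=\int_{I_j}\chi_*^Mb_2\,d\tau>0 .
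\]
Passing to the variable $\vartheta$, we see that $d_{j+1}\leq e^{-M\pi/2}d_j$. For large $M$ we therefore have $d_j>q'\sum_{i>j}d_i$ for all $j$, and the sum determines the sequence $(h_j)$. We define $\kappa(\alpha)$ as the value of this sum at $\theta=\theta(\alpha)$.
\end{proof}

\section{Prescribing the set of the length-minimizers}\label{sec:univ}

In this section we use programs whose runs choose a point $X$ of the torus $\TT^m$ and then evaluate a Fourier series at $X$. The target will force the sum of the series to vanish.

Let $m\geq1$ and $\R^q=\C^m\times\C$. We write $\xi=(X,Y)/\sqrt{m+1}$, and similarly for $\xi'$. For $\mu\in\Z^m$ we set $X^\mu:=\prod_hX_h^{\mu_h}$, where negative powers are read as powers of $\overline{X_h}$. The instructions and the polynomials $Q_A$ are the following:
\begin{itemize}
\item $\load$, with the relation $X'\in\TT^m$, $Y'=1$, and with $Q_{\load}:=0$;
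\item $(\nu,\sigma)$, for $\nu\in\{-1,0,1\}^m$ and $\sigma\in\{0,\pm1\pm\ii\}$, with the relation $X'=X$, $Y'=YX^\nu$, and with $Q_{(\nu,\sigma)}:=\sigma Y$.
\end{itemize}
Let $G_1$, $G_2$, $G=:G_3+\ii G_4$, $c_j$ and $\kappa$ be given by Proposition~\ref{prop:programs}. We add to \eqref{eq:jets}--\eqref{eq:z} four states and four controls:
\begin{equation}\label{eq:extra}
\dot z_h=G_h(w_0)\,u^0+\check u^h,\qquad h=1,\ldots,4 .
\end{equation}
The new fields $\partial_{z_h}$ span the kernel of the projection onto the previous state space, and the other fields project onto the previous ones. Hence the fields of this triangular system are still linearly independent and bracket-generating. We consider the line of targets
\[
\Lambda:=\{(\bar y,0,z_2,0,0):z_2\in\R\}.
\]

We fix a walk $(\mu_j)_{j\geq1}$ in $\Z^m$, with $\mu_1=0$ and with steps in $\{-1,0,1\}^m$, whose times are divided into consecutive \emph{rounds} $p=1,2,\ldots$. We require that round $p$ last at most $Cp^m$ steps and visit every $\mu$ with $|\mu|_\infty\leq p$. Let $j(p,\mu)$ be the first time of round $p$ at which the walk is at $\mu$. Then $j(p,\mu)\asymp p^{m+1}$, so that, uniformly in $\mu$,
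\begin{equation}\label{eq:weights}
c_{j(p,\mu)}\asymp p^{-\gamma'},\qquad\gamma':=\gamma(m+1).
\end{equation}

To a sequence $\sigma=(\sigma_j)_{j\geq1}$ in $\{0,\pm1\pm\ii\}$ we associate the program $\alpha$ given by $\alpha_0:=\load$ and $\alpha_j:=(\mu_{j+1}-\mu_j,\sigma_j)$ for $j\geq1$. We also set
\[
y_\sigma:=(\bar y,0,\kappa(\alpha),0,0)\in\Lambda,\qquad f_\sigma(X):=\sum_{j\geq1}c_j\sigma_jX^{\mu_j}\quad(X\in\TT^m).
\]
The map $\sigma\mapsto y_\sigma$ is continuous and injective.

\begin{lemma}\label{lem:zeros}
There is a bounded linear map $\pi:\U\to\C^m$ that, whenever $f_\sigma$ has a zero, restricts to a homeomorphism of $\M(y_\sigma)$ onto $f_\sigma^{-1}(0)$.
\end{lemma}
\begin{proof}
The runs of $\alpha$ are given by $\xi_j=(X,X^{\mu_j})/\sqrt{m+1}$ for $j\geq1$, with $X\in\TT^m$ arbitrary. Suppose that $(u,\check u)$ reaches $y_\sigma$ and has $L^2$-norm at most $L$. Then $u$ steers \eqref{eq:jets}--\eqref{eq:z} to $\bar y$. By Theorem~\ref{thm:transfer}, it follows that $\check u=0$ and $u=u_w$ for some $w=w^{\xi,\theta}$.

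By Proposition~\ref{prop:programs}, a control $(u_w,0)$ reaches $y_\sigma$ if and only if $\theta=\theta(\alpha)$ and $\xi$ is the run associated with a zero $X$ of $f_\sigma$. If there is such a zero, these controls therefore form $\M(y_\sigma)$. They depend continuously on $X$, and Remark~\ref{rmk:read} with $j=1$ provides a bounded linear map $\pi$ that recovers $X$ from them.
\end{proof}

We now show that, up to a factor, $f_\sigma$ can be any smooth function. The freedom to use only some of the rounds will be needed in Section~\ref{sec:slow}.

\begin{lemma}\label{lem:fourier}
Let $\mathcal N$ be an infinite arithmetic progression of positive integers, and let $g\in C^\infty(\TT^m)$. For every sufficiently small $\delta>0$ there is a sequence $\sigma$, vanishing outside the rounds $p\in\mathcal N$, such that $f_\sigma=\delta g$.
\end{lemma}
\begin{proof}
We use an observation that goes back to Kakeya \cite{K}. Let $\sum a_i$ be a convergent series of positive terms, each of which is at most the sum of the following ones. Then every real $x$ with $|x|\leq\sum a_i$ can be written as $\sum\pm a_i$. Indeed, if at each step we choose the sign of the current remainder, then the remainder never exceeds in modulus the sum of the unused terms.

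By \eqref{eq:weights}, for $p\in\mathcal N$ and $|\mu|_\infty\leq p$ we have
\[
c_{j(p,\mu)}\leq Cp^{-\gamma'},\qquad\sum_{p'\in\mathcal N,\ p'>p}c_{j(p',\mu)}\geq C^{-1}p^{1-\gamma'},
\]
with $C$ depending on $\mathcal N$. After discarding finitely many elements of $\mathcal N$, the observation therefore applies, for every $\mu$, to the series
\[
\sum_{p\in\mathcal N,\ p\geq|\mu|_\infty}c_{j(p,\mu)}\ \geq\ C^{-1}(1+|\mu|)^{1-\gamma'}.
\]
The Fourier coefficients $\hat g(\mu)$ decay faster than any power of $|\mu|$. Hence, for small $\delta$, the last quantity exceeds $\delta|\hat g(\mu)|$ for all $\mu$. Treating the real and the imaginary parts separately, we find $\sigma_{j(p,\mu)}\in\{\pm1\pm\ii\}$ such that
\[
\sum_{p\in\mathcal N,\ p\geq|\mu|_\infty}c_{j(p,\mu)}\,\sigma_{j(p,\mu)}=\delta\,\hat g(\mu).
\]
The times $j(p,\mu)$ are pairwise distinct, and we set $\sigma_j:=0$ at all the other times. The series defining $f_\sigma$ converges absolutely, so $f_\sigma=\delta g$.
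\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:univ}
For every $m\geq1$ there are a polynomial system \eqref{eq:sys}, whose vector fields are linearly independent and bracket-generating at every point, and a line $\Lambda\subset\R^n$ with the following property. For every non-empty compact set $K\subset\R^m$ there is $y\in\Lambda$ such that $\M(y)$ is homeomorphic to $K$.
\end{theorem}
\begin{proof}
We take the system \eqref{eq:jets}, \eqref{eq:z}, \eqref{eq:extra}. The set $K$ is homeomorphic to a closed subset of $\TT^m$, and every such subset is the zero set of a smooth function $g\geq0$. By Lemma~\ref{lem:fourier}, there are $\delta>0$ and $\sigma$ such that $f_\sigma=\delta g$. By Lemma~\ref{lem:zeros}, the target $y_\sigma$ has the required property.
\end{proof}

\section{Slow convergence of the penalized problems}\label{sec:slow}

In this section we show that, in the system just constructed, uniqueness of the length-minimizer does not yield any rate of approximation. The reason is that a very small change of the target can remove any relatively open part of the set of the minimizers. We first state the result for an abstract approximation scheme.

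\begin{theorem}\label{thm:slow}
Consider the system and the line $\Lambda$ of Section~\ref{sec:univ}. Let $\T_i:\Lambda\to\U$, $i\geq1$, be maps with at most countably many discontinuities, and let $\omega_i>0$ tend to $0$. Then there is $y\in\Lambda$ such that $\M(y)$ consists of a single control $\hat u$, and
\[
\|\T_i(y)-\hat u\|_{L^2}\geq\omega_i\qquad\text{for infinitely many }i .
\]
\end{theorem}
\begin{proof}
Let $\pi$ be as in Lemma~\ref{lem:zeros}. We construct inductively closed balls $K_1\supset K_2\supset\cdots$ of $\TT^m$ of positive radius, increasing sequences of integers $(p_l)$ and $(i_l)$, and sequences $\sigma^l$. The sequence $\sigma^l$ will vanish outside the rounds in
\[
\mathcal N_l:=\{p\geq p_l:\ p\equiv2^{l-1}\bmod2^l\}.
\]
These progressions are pairwise disjoint, so any sum of the $\sigma^l$ again takes values in $\{0,\pm1\pm\ii\}$. We start with $p_1:=1$, $i_0:=0$ and any ball $K_1\neq\TT^m$.

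Suppose that $K_l$, $p_l$, $i_{l-1}$ and $\sigma^1,\ldots,\sigma^{l-1}$ are given. We choose two disjoint closed balls $K^\pm\subset K_l$ of diameter at most $1/l$, and we denote their distance in $\C^m$ by $4\eta_l$. We then choose $i_l>i_{l-1}$ such that $\|\pi\|\,\omega_{i_l}\leq\eta_l$.

Let $g_l\geq0$ be a smooth function with zero set $K_l$. For each small $\delta_l>0$, Lemma~\ref{lem:fourier} applied to $\mathcal N_l$ gives $\sigma^l$ with $f_{\sigma^l}=\delta_lg_l$. Since $g_l\not\equiv0$, different values of $\delta_l$ give different targets $y_l:=y_{\sigma^1+\cdots+\sigma^l}$. We can therefore fix $\delta_l$ so that $\T_{i_l}$ is continuous at $y_l$.

One of the balls $K^\pm$ has distance at least $2\eta_l$ from $\pi\T_{i_l}(y_l)$, and we call it $K_{l+1}$. By continuity, there is $p_{l+1}>p_l$ such that
\begin{equation}\label{eq:freeze}
|\pi\T_{i_l}(y_\sigma)-\pi\T_{i_l}(y_l)|\leq\eta_l
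\end{equation}
for every $\sigma$ that agrees with $\sigma^1+\cdots+\sigma^l$ before round $p_{l+1}$. This completes the inductive step.

Let $\sigma:=\sum_l\sigma^l$ and $y:=y_\sigma$. The function $f_\sigma=\sum_l\delta_lg_l$ vanishes exactly on $\bigcap_lK_l$, which is a single point. By Lemma~\ref{lem:zeros}, we have $\M(y)=\{\hat u\}$, and $\pi\hat u\in K_{l+1}$ for every $l$. Since \eqref{eq:freeze} holds for every $l$, we obtain
\[
\|\pi\|\,\|\T_{i_l}(y)-\hat u\|_{L^2}\geq|\pi\T_{i_l}(y)-\pi\hat u|\geq\eta_l\geq\|\pi\|\,\omega_{i_l}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:slow}
Consider the system of Section~\ref{sec:univ}, and let $\beta_i\to\infty$ and $\omega_i\to0$ be positive sequences.
\begin{enumerate}
\item[(i)] There is a target $y$ with $\M(y)=\{\hat u\}$ such that, for infinitely many $i$, some global minimizer of $\F^{\beta_i}_y$ has distance at least $\omega_i$ from $\hat u$.
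\item[(ii)] Given $u_i\in\U$ and $t_i\geq0$, let $U^i(y)$ be the value at time $t_i$ of the gradient flow of $\F^{\beta_i}_y$ issued from $u_i$. There is a target $y$ with $\M(y)=\{\hat u\}$ such that $\|U^i(y)-\hat u\|_{L^2}\geq\omega_i$ for infinitely many $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:slow} to the maps provided by Proposition~\ref{prop:tame}.
\end{proof}

\section{Carnot groups and non-computable length-minimizers}\label{sec:carnot}

In this section we pass to left-invariant structures. A Carnot group $\GG$ is a simply connected nilpotent Lie group with a stratified Lie algebra, whose first layer carries a scalar product. The control system is given by an orthonormal basis of the first layer, and it starts at the identity. We use exponential coordinates with respect to a basis of the Lie algebra that extends this one.

The minimizers constructed so far can be lifted to a Carnot group, but their lifts in general end at different points. We shall correct this by means of an initial part of the program.

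\subsection{The group}
Let $m\geq1$ and $\lambda:=1/(m+2)$. We write the points of $\R^q$ as
\[
\xi=(X,H,v,v^*)\in\R^m\times\R^{m+1}\times\R\times\R^2,\qquad H=(Y,\rho)\in\R^m\times\R .
\]
We use the following instructions:
\begin{itemize}
\item $\free$: no condition;
\item $\reset$: $\xi'=\bar\xi$;
\item $\load$: $H'=0$ and $|X'|^2+v'^2=\lambda^2$;
\item $\shift_c$, for $c\in\{-\lambda,\lambda\}^{m+1}$: $X'=X$, $H'=(H+c)/2$ and $v'=0$;
\item $\test$: $X'=X$, $H'=0$ and $|X-Y|^2=\rho^2+v'^2$.
\end{itemize}
Each set $\Rel_A$ is non-empty and connected. This is clear for $\free$ and $\reset$. For the other instructions, forgetting $v^*$ and $v'^*$ maps $\Sigma\times\Sigma$ onto a product of two closed balls, with compact connected fibers. The set $\Rel_A$ is the preimage of a connected set: the product of a ball and a sphere for $\load$, a convex set for $\shift_c$, and a set that is star-shaped about the origin for $\test$.

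It follows that any two points of $\Rel_A$ are joined in $\Rel_A$ by a continuous path that is $C^1$ outside a finite set. Moreover, since the equations have rational coefficients, the points with algebraic coordinates are dense in $\Rel_A$. For both facts, see \cite[Chapters~2 and~5]{BCR}.

We assign the weight $1$ to $\tau$ and the weight $10-l$ to the components of $w_l$. Let $\mathbf p(\tau,w_0,\ldots,w_9)$ be the vector of all the monomials up to a given weighted degree. We take this degree so large that $P$ and the polynomials $G_1(w_0)$, $G_2(w_0)$ of Proposition~\ref{prop:programs} are linear combinations of the entries of $\mathbf p$. We consider the system on $\R^n$ formed by \eqref{eq:jets} and
\begin{equation}\label{eq:moments}
\dot{\mathbf z}=\mathbf p(\tau,w_0,\ldots,w_9)\,u^0 .
\end{equation}

\begin{lemma}\label{lem:group}
There are a Carnot group $\GG$ with rational structure constants and an injective polynomial map $\Phi:\GG\to\R^n$ with rational coefficients such that, for every control, $\Phi$ maps the trajectory in $\GG$ to the trajectory of \eqref{eq:jets}, \eqref{eq:moments}.
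\end{lemma}
\begin{proof}
We give each component of $\mathbf z$ the weight of its monomial plus one. Then the fields of the system are homogeneous of degree $-1$, so they generate a stratified Lie algebra $\mathfrak g$. They have integer coefficients, hence a basis made of iterated brackets has rational structure constants. Every $Z\in\mathfrak g$ lowers the weighted degree, so its time-one flow $e^Z(x)$ is a polynomial in $(Z,x)$ with rational coefficients. These flows define a right action on $\R^n$ of the Carnot group $\GG$ with Lie algebra $\mathfrak g$. The orbit map $\Phi(\exp Z):=e^Z(0)$ sends trajectories to trajectories. It remains to show that the stabilizer of $0$ is trivial.

Given $c\in\R$ and a polynomial $h:\R\to\R^d$ of degree at most $9$, let
\[
\Theta(\tau,w_0,\ldots,w_9):=\big(\tau+c,\ w_0+h(\tau),\ \ldots,\ w_9+h^{(9)}(\tau)\big).
\]
This map sends solutions of \eqref{eq:jets} to solutions with the same control. Composition with $\Theta$ does not raise the weighted degree, so $\mathbf p\circ\Theta=\mathsf L\mathbf p$ for some matrix $\mathsf L$. Therefore, for every $\mathbf z_0$, the map $(\Theta,\mathsf L\mathbf z+\mathbf z_0)$ commutes with the flows of the fields of the system, and hence with the action of $\GG$. Such maps send $0$ to any prescribed point. Thus $e^Z(0)=0$ implies that $e^Z$ is the identity. In that case the integral curves of $Z$ are both periodic and polynomial, so $Z=0$.
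\end{proof}

Let $\xi$ be a run of a program $\alpha$, and let $w=w^{\xi,\theta(\alpha)}$. The control $u_w$ reaches the point $(1,\bar w_0,\ldots,\bar w_9,\mathbf m(\alpha,\xi))$, where
\[
\mathbf m(\alpha,\xi):=\int_0^1\mathbf p(\tau,w,\ldots,w^{(9)})\,d\tau=\sum_{j\geq0}M_j^{\alpha_j}(\xi_j,\xi_{j+1}).
\]
Here $M_j^A$ denotes the contribution of the interval $I_j$ when $\alpha_j=A$. It is a polynomial map whose coefficients are computable uniformly in $j$, and $|M_j^A|\leq C|I_j|$ on $\Sigma\times\Sigma$.

Let $g$ be the end-point of $u_w$ in $\GG$. Any control that reaches $g$ gives the same integrals of $P$, $G_1$ and $G_2$ against $d\tau$ as $u_w$. By Theorem~\ref{thm:transfer}, Proposition~\ref{prop:programs}(ii) and the injectivity of $\Phi$, we obtain
\begin{equation}\label{eq:Mg}
\M(g)=\big\{u_{w^{\tilde\xi,\theta(\alpha)}}:\ \tilde\xi\text{ is a run of }\alpha,\ \mathbf m(\alpha,\tilde\xi)=\mathbf m(\alpha,\xi)\big\}.
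\end{equation}

\subsection{Correction of the end-point}
The next lemma shows that, after a suitable initial part of the program, the last condition in \eqref{eq:Mg} puts no restriction on the rest of the run.

\begin{lemma}\label{lem:correct}
There is a finite sequence of instructions $\alpha_0,\ldots,\alpha_{j_1-1}$, which ends with $\reset$ and can be executed starting from $\bar\xi$, with the following property. For every program $\alpha$ that begins with it there is a vector $\mathbf m_\alpha$ such that every run $\xi$ of $\alpha$ can be turned into a run with $\mathbf m(\alpha,\xi)=\mathbf m_\alpha$ by changing only $\xi_1,\ldots,\xi_{j_1-1}$. The new values depend continuously on $(\xi_j)_{j\geq j_1}$. If $\alpha$ is computable, then so is $\mathbf m_\alpha$.
\end{lemma}
\begin{proof}
For $j\geq1$ and $(\xi,\xi')\in\Rel_A$ we set
\[
\Psi_j^A(\xi,\xi'):=M_{j-1}^{\free}(\bar\xi,\xi)+M_j^A(\xi,\xi')+M_{j+1}^{\reset}(\xi',\bar\xi).
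\]
This is the contribution to $\mathbf m$ of the block $(\free,A,\reset)$, placed at the positions $j-1,j,j+1$ and started from $\bar\xi$. Let $W_j$ be the linear span of the differences of two values of $\Psi_j^A$ on $\Rel_A$, as $A$ ranges over $\A$. The subspaces $\sum_{j\geq i}W_j$ decrease with $i$. Hence there are $j_0\geq1$ and a subspace $W$ such that
\begin{equation}\label{eq:stable}
\sum_{j\geq i}W_j=W\qquad\text{for every }i\geq j_0 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $W^\perp$.

\emph{Step 1: the component along $W^\perp$ does not depend on the run.} Let $E_j(\xi):=M_j^{\reset}(\xi,\bar\xi)-M_j^{\reset}(\bar\xi,\bar\xi)$. For $(\xi,\xi')\in\Rel_A$ we have the identity
\[
M_j^A(\xi,\xi')+E_{j+1}(\xi')-E_j(\xi)=\Psi_j^A(\xi,\xi')-\Psi_j^{\reset}(\xi,\bar\xi)+M_j^{\reset}(\bar\xi,\bar\xi).
\]
For $j\geq j_0$, the image of the right-hand side under $\Pi$ is a constant $\mathbf c_j^A$, and the left-hand side shows that $|\mathbf c_j^A|\leq C|I_j|$. Now let $\xi$ be a run of $\alpha$ with $\xi_i=\bar\xi$ for some $i\geq j_0$. Since $E_i(\bar\xi)=0$ and $E_j\to0$ uniformly, summation gives
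\begin{equation}\label{eq:telescope}
\Pi\sum_{j\geq i}M_j^{\alpha_j}(\xi_j,\xi_{j+1})=\sum_{j\geq i}\mathbf c_j^{\alpha_j}.
\end{equation}

\emph{Step 2: the component along $W$ can be adjusted.} Since the points of $\Rel_A$ are joined by continuous paths that are $C^1$ outside a finite set, $W_j$ is spanned by the vectors $(\Psi_j^A\circ\eta)'(0)$, where $A\in\A$ and $\eta:(-1,1)\to\Rel_A$ is of class $C^1$. Let $e:=\dim W$. By \eqref{eq:stable}, we can successively choose indices $i_1<\cdots<i_e$, with $i_1\geq j_0$ and $i_{h+1}\geq i_h+3$, instructions $A_h$ and arcs $\eta_h$ such that the vectors $(\Psi_{i_h}^{A_h}\circ\eta_h)'(0)$ form a basis of $W$.

The map $\Psi:=\sum_h\Psi_{i_h}^{A_h}$, defined on $\prod_h\Rel_{A_h}$, takes values in a coset of $W$. By the inverse function theorem, applied along the arcs, it has a continuous right inverse on a non-empty relatively open subset of this coset. By density, this subset contains the value $\mathbf m'$ of $\Psi$ at some point with algebraic coordinates. It therefore contains the set
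\[
\{\mathbf m'+\mathbf v:\ \mathbf v\in W,\ |\mathbf v|\leq\delta\}
\]
for some $\delta>0$. If $e=0$, we take $\mathbf m':=0$ and $\delta:=1$.

We fix $j_1\geq j_0$, larger than every $i_h+1$, such that $\sum_{j\geq j_1}\max_A\sup|M_j^A|\leq\delta$. We place the block $(\free,A_h,\reset)$ at the positions $i_h-1,i_h,i_h+1$, and the instruction $\reset$ at all the other positions smaller than $j_1$. Every block then starts from $\bar\xi$. The positions outside the blocks give a fixed contribution $\mathbf m''$ to $\mathbf m$.

\emph{Step 3: conclusion.} For a program $\alpha$ with this beginning, we set
\[
\mathbf m_\alpha:=\mathbf m'+\mathbf m''+\sum_{j\geq j_1}\mathbf c_j^{\alpha_j}.
\]
Given a run $\xi$, let $\mathbf t:=\sum_{j\geq j_1}M_j^{\alpha_j}(\xi_j,\xi_{j+1})$. Then $|\mathbf t|\leq\delta$, and \eqref{eq:telescope} gives
\[
\mathbf m_\alpha-\mathbf m''-\mathbf t=\mathbf m'-(\mathbf t-\Pi\mathbf t).
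\]
This vector lies in the domain of the right inverse of $\Psi$, which provides the required values of the run inside the blocks.

Finally, $\mathbf m'$ and $\mathbf m''$ are computable. By density, $W$ has a basis made of differences of values of the maps $\Psi_j^A$ at points with algebraic coordinates, so the matrix $\Pi$ is computable. Each $\mathbf c_j^A$ can be evaluated at a fixed point of $\Rel_A$ with algebraic coordinates, uniformly in $j$. Since $|\mathbf c_j^A|\leq C|I_j|$, the vector $\mathbf m_\alpha$ is computable whenever $\alpha$ is.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:carnot}
For every $m\geq1$ there are a Carnot group $\GG$ with rational structure constants, a rational $\bar s\in(0,1)$ and a computable $c\neq0$ such that, for a suitable numbering of the controls, the map $\pi(u):=c\int_0^{\bar s}(u^1,\ldots,u^m)\,ds$ satisfies {\rm(i)} below, and $\GG$ satisfies {\rm(ii)}.
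\begin{enumerate}
\item[(i)] For every non-empty compact subset $K$ of the closed unit ball of $\R^m$ there is $g\in\GG$ such that $\pi(\M(g))=K$. If $K$ is effectively closed, then $g$ can be chosen computable.
\item[(ii)] There is $g\in\GG$ such that $\M(g)$ contains a homeomorphic copy of the Hilbert cube.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\GG$ be the group of Lemma~\ref{lem:group}. All our programs begin with the sequence given by Lemma~\ref{lem:correct}. If such a program $\alpha$ has a run, then there is $g_\alpha\in\GG$ with
\[
\Phi(g_\alpha)=(1,\bar w_0,\ldots,\bar w_9,\mathbf m_\alpha).
\]
By \eqref{eq:Mg} and Lemma~\ref{lem:correct}, every element of $\M(g_\alpha)$ comes from a run of $\alpha$, and the part $(\xi_j)_{j\geq j_1}$ of every run occurs in this way. By Remark~\ref{rmk:read}, we can choose $\pi$ so that $\lambda\pi$ returns the component $X$ of $\xi_{j_1+1}$.

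For (i), we set $\alpha_{j_1}:=\load$. After this instruction $H=0$, and $X$ is an arbitrary point with $|X|\leq\lambda$. The values of $H$ that can be obtained from $0$ by finitely many shifts form a set $\mathcal D$ of rational points, which contains $0$ and is dense in $[-\lambda,\lambda]^{m+1}$. For $H=(Y,\rho)\in\mathcal D$, let $\mathsf T_H$ be such a sequence of shifts followed by $\test$. The block $\mathsf T_H$ preserves $X$ and restores $H=0$. It can be executed if and only if $|X-Y|\geq|\rho|$. Indeed, the condition $\xi_j\in\Sigma$ is no obstruction, since along the block $|X|^2+|H|^2+v^2\leq(2m+3)\lambda^2\leq1$.

We write $\R^m\setminus\lambda K=\bigcup_{h\in\NN}O_h$, where the $O_h$ are open balls with rational centers and radii, and we enumerate the pairs $(H,h)\in\mathcal D\times\NN$. For each pair we append $\mathsf T_H$ to the program if the closed ball with center $Y$ and radius $|\rho|$ is contained in $O_h$. Otherwise we append $\mathsf T_0$, which imposes no condition. Every $X\in\lambda K$ passes all the tests. By the density of $\mathcal D$, every other $X$ with $|X|\leq\lambda$ fails one of them. Hence $\pi(\M(g_\alpha))=K$.

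If $K$ is effectively closed, the sequence $(O_h)$ can be chosen computable. Then $\alpha$ and $\mathbf m_\alpha$ are computable. So is $g_\alpha$, being the unique solution of a polynomial equation with computable coefficients.

For (ii), we set $\alpha_j:=\free$ for all $j\geq j_1$. Then $(\xi_j)_{j>j_1}$ is arbitrary, and Lemma~\ref{lem:correct} gives a continuous injection of the compact space $\Sigma^\NN$ into $\M(g_\alpha)$.
\end{proof}

\begin{corollary}\label{cor:noncomp}
There are a Carnot group $\GG$ with rational structure constants and a computable point $g\in\GG$ with the following property. No algorithm returns, for every input $i$, a step function $u_i\in\U$ with rational values and rational nodes such that $\dist_{L^2}(u_i,\M(g))\leq2^{-i}$. Moreover, there is a rational time at which the position of every constant-speed length-minimizer from the identity to $g$ is not computable.
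\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:carnot} with $m=1$ and with the set $K_*$ of Lemma~\ref{lem:specker}. Suppose that such an algorithm exists. Then the numbers $\pi(u_i)$ are computable uniformly in $i$, and $\dist(\pi(u_i),K_*)\leq|c|\,2^{-i}$. After shifting the index and rounding, this contradicts Lemma~\ref{lem:specker}.

For the last assertion, if $u\in\M(g)$, then $\pi(u)/c$ is a coordinate of the position at time $\bar s$. Since $\pi(u)\in K_*$ and $K_*$ contains no computable point, this position is not computable.
\end{proof}

\begin{remark}
The distance from the identity to $g$ is the computable number $L$. Corollary~\ref{cor:noncomp} does not prevent one from computing curves that almost reach $g$ and have almost minimal length. What cannot be guaranteed is their distance from an actual length-minimizer.
\end{remark}

\section*{Conclusions}
For real-analytic data, each problem with an end-point cost reduces to a finite-dimensional analytic problem. We have shown that this structure can be entirely lost when the weight tends to infinity. In suitable polynomial systems, the set of the length-minimizers between two points can be any non-empty finite-dimensional compact metric space, and the penalized minimizers can converge more slowly, along a subsequence, than any prescribed rate. In a suitable Carnot group, no algorithm approximates the length-minimizers reaching a certain computable target with a guaranteed error.

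Error estimates for the methods proposed in \cite{S} must therefore rely on further assumptions on the system or on the target. We have not tried to make the rank or the step small. We also leave open whether the homeomorphism type of $\M(g)$, and not only a linear image of it, can be prescribed in a Carnot group.

\end{document}
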